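# Kill-and-Restart Scheduling with Censored Runs: The Optimal Randomized Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of total weighted completion time on identical machines when processing times are unknown and an interrupted job has to start over. For one machine, the best competitive ratio of a randomized strategy was known to lie between 2 and 3.032. For an arbitrary number of machines, the best upper bound was about 4.547. We determine this ratio for every number of machines. It equals

$$\rho^*=\min_{r>1}\frac{(r-1)(2r-1)}{r\ln^2 r}=2.7283\ldots$$

The problem resembles bandits with censored resource consumption: a decision is a job together with a time limit, and a run under a large limit also settles all smaller limits. We propose a strategy that gives every job its own random grid of limits and extends a run instead of repeating it whenever the priorities allow. For the matching lower bound, we evaluate each job/limit pair by a penalized expected gain. We also obtain a 2.732-competitive strategy without migration, and the exact ratio when an interruption destroys only a fixed fraction of a job's progress.

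## 1 Introduction

*Non-clairvoyant scheduling* deals with jobs whose processing times become known only when they finish. If jobs can be paused and resumed for free, the total weighted completion time is well understood. Round-robin and its weighted versions are 2-competitive [15, 11, 1], and no randomized strategy does better [15].

Many computations cannot be resumed, however, because their state is too expensive to store. The scheduler can then only *kill* a job and *restart* it later from the beginning [17]. Jäger, Sagnol, Schmidt genannt Waldschmidt and Warode [8] initiated the study of weighted completion time in this model. They gave a 3.032-competitive randomized strategy for one machine and proved their analysis of it tight. For parallel machines, a ratio of about 4.547 was obtained recently [16]. To our knowledge, the only lower bound for randomized strategies is the value 2 inherited from the preemptive problem. In particular, it was not known whether the loss of progress costs a randomized scheduler anything.

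We close these gaps. Our setting resembles one that Bengs and Hüllermeier [2] developed for a stochastic bandit problem. Their learner selects an arm and a resource limit, and the outcome is censored if the arm consumes more than the limit. They rate each arm/limit pair by a *penalized expected gain*. Their main observation is that the pairs of one arm are *nested*: a play with a large limit also provides the outcome for every smaller limit, which favors generous limits.

A run of a job with a time limit is such a censored play. Confidence bounds are of no use here, since each job has one adversarially chosen size, but the two structural ideas have counterparts. A similar nestedness appears in the rule that makes our strategy optimal on any number of machines. In the lower bound, it lets us read off from a single schedule how a strategy treats all possible sizes of a job. The penalized expected gains of the pairs in that schedule then telescope.

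| Randomized strategies | Previous bounds | This paper |
|---|---|---|
| One machine | $[2,\ 3.032]$ | $\rho^*$ |
| $m$ machines | $[2,\ 4.547]$ | $\rho^*$ |
| $m$ machines, no migration | $[2,\ 4.547]$ | $\rho^*$ for $m\le 50$, and $[\rho^*,\ 2.732]$ for all $m$ |

Section 2 defines the problem. Section 3 presents the Generous Staggered Limits (`GSL`) strategy and its guarantee, and Section 4 gives the matching lower bound. Section 5 treats three variants. We then discuss related work (Section 6) and conclude (Section 7). The supplementary material contains a list of symbols and all proofs.

## 2 The Scheduling Problem

As a working example, think of a computing service that has to run a solver for each of several customers. The solver cannot save its state, its running times are unpredictable, and each customer is compensated in proportion to the time spent waiting.

**Jobs and machines.** There are $m$ identical machines and $n$ jobs, all available at time 0. Job $j\in[n]$ has a known weight $w_j>0$ and an unknown size $p_j>0$. We write $x_j=p_j/w_j$. At any time, a machine processes at most one job, and a job occupies at most one machine.

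**Feedback.** A *run* is an uninterrupted execution of a job on one machine. If a run of $j$ has lasted $p_j$, then $j$ completes, and this moment is its completion time $C_j$. A run may be killed at any earlier moment, and its work is then lost. A run that has lasted $\tau$ without completing is *censored at* $\tau$. It reveals only that $p_j>\tau$.

**Strategy.** A strategy starts and kills runs on the basis of $m$, the weights, its random bits and the feedback so far. We assume that its schedule depends measurably on the sizes and the bits. As censored runs carry no further information, every strategy has the following nestedness property.

> **(N)** Fix the random bits. Let two instances differ only in the size of job $j$, which is $p_j$ in the first and $p_j'>p_j$ in the second. Then the two schedules agree up to the first moment at which a run of $j$ in the second schedule has lasted $p_j$. At this moment, $j$ completes in the first schedule.

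**Minimal size.** A strategy needs a scale at which to begin, and there are two usual conventions [8]. Either it is given a number $\sigma$ with $0<\sigma\le\min_j x_j$, or it may begin with infinitely many runs that accumulate at time 0 (*infinitesimal probing*). We use the first convention in Section 3 and the second in Section 5.1. The lower bound holds even if both are granted.

**Quality of a strategy.** The cost of a strategy is $\mathrm{ALG}=\sum_j w_jC_j$. Let $\mathrm{OPT}$ be the smallest cost of a non-preemptive schedule that knows all sizes. Preemption would not decrease this value [14]. A strategy is *$c$-competitive* if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}$ for every instance, where the instance does not depend on the random bits. The *optimal randomized ratio* is the infimum of all $c$ for which such a strategy exists.

Our results involve the function

$$\rho(r)=\frac{(r-1)(2r-1)}{r\ln^2r},\qquad r>1 .$$

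We have $\rho(e^u)=1/u+\sum_{k\ge2}(2+(-1)^k)u^{k-2}/k!$, which is strictly convex in $u>0$ and unbounded at both ends. Hence $\rho$ has a unique minimizer $r^*$. Numerically, $r^*\approx3.716$ and $\rho^*=\rho(r^*)\approx2.72837$.

## 3 Known Minimal Size

Throughout, $r>1$ is a parameter, $b=r^2$ and $L=\ln b$.

### 3.1 Common Limits

The randomized $b$-scaling strategy of [8] works in rounds. It draws a random order of the jobs and a single offset $\xi$, uniformly from $[0,1]$. In round $k$, it runs every unfinished job $j$ with limit $w_jb^{k+\xi}$. By [8, Theorems 4.8 and 4.9], its competitive ratio on one machine is exactly

$$\frac{2b+\sqrt b-1}{\sqrt b\,\ln b}=\frac{2r-1}{r\ln r}\cdot\frac{r+1}{2}. \tag{1}$$

The minimum over $b$ is about 3.032. To improve on it, one therefore needs a different strategy.

### 3.2 Generous Staggered Limits

We dispense with rounds and rank the job/limit pairs individually. Each job $j$ draws its own offset $\xi_j$, independently and uniformly from $[0,1)$, and receives the grid

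$$\mathcal M_j=\{b^{k+\xi_j}:k\in\mathbb Z\}.$$

The grids are disjoint almost surely, which we assume from now on. Job $j$ has a current *level* $\ell_j\in\mathcal M_j$, which stands for the time limit $w_j\ell_j$.

> **Algorithm 1: `GSL`** (parameters $b>1$ and $\sigma>0$)
>
> 1. Set $\ell_j=\min\{s\in\mathcal M_j:s\ge\sigma\}$ for all $j$.
> 2. Select the $m$ unfinished jobs of lowest level, or all unfinished jobs if fewer are left. Kill the running jobs that are not selected, and start the selected jobs that are not running. *Selected jobs that are already running continue.*
> 3. Wait until a job completes or the current run of some job $j$ has lasted $w_j\ell_j$.
> 4. Remove all completed jobs. For every remaining job $j$ whose current run has lasted $w_j\ell_j$, set $\ell_j\leftarrow b\ell_j$. If a job is left, go to step 2.

The last sentence of step 2 uses nestedness. A run censored at $w_j\ell_j$ is the beginning of a run with limit $w_jb\ell_j$. If the larger limit is due anyway, `GSL` grants it to the current run, so that one run serves several job/limit pairs.

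**Example 1.** Suppose the service has two machines and three customers of weight 1, with sizes $6$, $2.5$ and $1.5$. Let $b=4$, and let the initial levels be $1,2,3$. Jobs 1 and 2 start first. At time 1, job 1 moves to level 4 and is replaced by job 3. At time 2, job 2 moves to level 8 and is replaced by job 1. Job 3 completes at time 2.5, after which job 2 restarts and completes at time 5. At time 6, job 1 reaches its limit again. It is still selected, so it continues and completes at time 8. A restart would have delayed it until time 12.

### 3.3 Theoretical Guarantee

The following bound is proved in Section A.

**Theorem 1.** *Let $m\ge1$ and $b=r^2>1$. On every instance with $\min_jx_j\ge\sigma$, the cost of `GSL` satisfies*

$$\mathbb E[\mathrm{ALG}]\le\rho(r)\cdot\mathrm{OPT}.$$

*In particular, `GSL` is $\rho^*$-competitive for $b=(r^*)^2\approx13.81$.*

To compare this with (1), write $\rho(r)=\frac{2r-1}{r\ln r}\cdot\frac{r-1}{\ln r}$. Independent offsets replace the arithmetic mean of 1 and $r$ by their logarithmic mean, which is strictly smaller for every $r>1$.

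**Remark 1.** Job $j$ is killed at most $\lceil\log_b(x_j/\sigma)\rceil$ times. With priority queues, each completion and each change of level takes $O(\log n)$ operations.

## 4 Optimality

### 4.1 Penalized Expected Gain of a Job/Limit Pair

For $K>1$, let $\mathcal P_K$ be the distribution on $[1,K^2]$ given by

$$\mathbb P(p>y)=y^{-1/2}\quad(1\le y<K^2),\qquad \mathbb P(p=K^2)=1/K .$$

Consider a job of size $p\sim\mathcal P_K$ that is known to exceed $a$ and is now run with limit $\tau>a$. For a reward $R$, a cost function $c$ and a penalty function $\lambda$, the penalized expected gain of [2] is

$$\nu_{a,\tau}=\mathbb E\big[(R-c(p))\mathbf 1_{\{p\le\tau\}}\,\big|\,p>a\big]-\lambda(\tau)\,\mathbb P(p>\tau\mid p>a).$$

Suppose that $N$ jobs of unit weight are unfinished. For a multiplier $\mu>0$, we choose

$$c(y)=Ny,\qquad\lambda(\tau)=N\tau,\qquad R=-\mu/N. \tag{2}$$

Cost and penalty measure the delay that the run imposes on the unfinished jobs. The reward is lower for jobs that complete later. Summed over all jobs, the rewards are at least $-\mu(1+\frac12+\dots+\frac1n)$ for any strategy. This choice gives a bound in which $N$ no longer appears.

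**Proposition 1.** *Let $1\le a<\tau\le K^2$ and $N,\mu>0$. With the choice (2),*

$$-\,\mathbb P(p>a)\,\nu_{a,\tau}\ \ge\ \sqrt{\mu\rho^*}\,\ln(\tau/a).$$

The right-hand side telescopes along the increasing limits that a strategy tries for a job. The sum depends neither on these limits nor on when they are tried.

### 4.2 Lower Bound

On several machines, $N$ can change during a run, and a strategy can adapt the limit of a run to events on other machines. We show that the first effect is rare, and we handle the second by property (N). Both Proposition 1 and the following theorem are proved in Section B.

**Theorem 2.** *Let $m\ge1$ and $c<\rho^*$. No randomized strategy on $m$ machines is $c$-competitive. This holds even if all weights are 1, all sizes are known to be at least 1, and infinitesimal probing is allowed.*

By Theorems 1 and 2, the optimal randomized ratio is $\rho^*$ for every $m$.

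**Remark 2.** The hard instances have independent sizes with distribution $\mathcal P_K$, and the strategy may know this distribution.

## 5 Variants

The results of this section are proved in Section C.

### 5.1 Arbitrarily Small Sizes

With infinitesimal probing, the optimal randomized ratio remains $\rho^*$ when no minimal size is known.

**Proposition 2.** *Suppose that no $\sigma$ is given and infinitesimal probing is allowed. For $m=1$, there is a $\rho^*$-competitive strategy. For every $m$ and every $\varepsilon>0$, there is a $(\rho^*+\varepsilon)$-competitive strategy.*

### 5.2 No Migration

A strategy is *non-migratory* if all runs of a job use the same machine. As in [16], we assign each job to an independent, uniformly random machine. Each machine then runs the single-machine version of `GSL` on its own jobs.

**Proposition 3.** *Under either convention on the minimal size, this strategy is $c$-competitive for*

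$$c=\max\Big\{\rho(r),\ 1+\Big(1-\frac1m\Big)\Big(1+\frac1{\ln r}\Big)\Big\}.$$

*For $r=r^*$ and $m\le50$, this equals $\rho^*$. For $r=4$ and every $m$, it equals $21/(16\ln^22)<2.732$.*

### 5.3 Partial Loss of Progress

Interruptions that destroy only part of the work are the subject of [16]. We consider the following version of this idea, for a known $\gamma\in[0,1)$. The *progress* of a job grows at unit rate while the job runs and is multiplied by $\gamma$ when it is killed. The job completes when its progress reaches $p_j$. We assume that $\sigma$ is given and that only finitely many runs start in any bounded time interval.

**Theorem 3.** *In this model, the optimal randomized ratio is attained and, for every $m$, equals*

$$\rho^*_\gamma=\min_{r>1}\rho_\gamma(r),\qquad\text{where}\quad\rho_\gamma(r)=\frac{(r-1)(2r-1-\gamma)}{r\ln^2r}.$$

For example, $\rho^*_{1/2}\approx2.485$. As $\gamma\to1$, the ratio tends to the preemptive value 2.

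## 6 Related Work

Shmoys, Wein and Williamson [17] introduced restarts for makespan minimization. The closest work to ours is that of Jäger et al. [8], from which we take geometric limits proportional to the weights. They analyze $b$-scaling through eigenvalues of Toeplitz matrices, and the square-root scaling in $\mathcal P_K$ is already visible in that analysis. Their tight instances concern their own strategy, whereas Theorem 2 concerns all strategies. For deterministic strategies, which we do not study, they prove a lower bound of 3 and an upper bound of $1+3\sqrt3$. Their 9.899-competitive strategy for unit weights on parallel machines stops killing once at most $m$ jobs remain, which is a special case of our rule for continuing runs. The ratio 4.547 in [16] combines randomized $b$-scaling with random assignment. Restarts have also been studied for flow time [6] and for language model inference under memory constraints [5].

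Randomly shifted geometric sequences are a standard tool in online search [10]. Independent randomness for each job has helped in scheduling before, for instance in randomized multilevel feedback [9] and in rounding by job-dependent $\alpha$-points [7]. Our upper bound expresses the cost of Smith's rule [18] as a squared norm, following Cole et al. [3], and compares with the bound of Eastman, Even and Isaacs [4]. Our lower bound uses Yao's principle [20], and it decouples the jobs by a multiplier in the spirit of Whittle [19].

In the bandit problem of [2], as in the restart theory of Las Vegas algorithms [13], every run draws a fresh resource consumption. Capped runs are also central to algorithm configuration [12], where one good candidate is sought. In our problem, a job has the same size in all its runs, and every job must be completed.

## 7 Conclusion and Future Work

We have shown that the optimal randomized ratio of non-clairvoyant kill-and-restart scheduling for total weighted completion time is $\rho^*\approx2.728$ on any number of identical machines. Losing progress thus raises the ratio strictly above its preemptive value, while weights and additional machines do not raise it further.

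It would be interesting to know whether $\rho^*$ is still attainable when jobs arrive over time. Our analysis does not cover this case, because it uses that a running job is never displaced before reaching its limit. For non-migratory strategies on many machines, a gap of less than $0.004$ remains.

---

# Supplementary Material

## List of Symbols

| Symbol | Meaning |
|---|---|
| $p_j,\ w_j,\ x_j,\ C_j$ | size, weight, ratio $p_j/w_j$ and completion time of job $j$ |
| $r,\ b,\ L$ | parameter $r>1$, $b=r^2$, $L=\ln b$ |
| $\mathcal M_j,\ \ell_j$ | grid and current level of job $j$ |
| $s_j$ | smallest point of $\mathcal M_j$ that is at least $x_j$ |
| $d_k(s),\ Z_k(y)$ | bounds on the time job $k$ runs at level $s$ and at levels below $y$ |
| $\omega,\ P$ | $\sum_jw_j$ and $\sum_jw_jp_j$ |
| $W(y),\ Q$ | $\sum_jw_j\mathbf 1_{\{x_j>y\}}$ and $\int_0^\infty W(y)^2\,dy$ |
| $N(t)$ | number of jobs $k$ with $C_k\ge t$ |
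| $H_n$ | $1+\frac12+\dots+\frac1n$ |

## A Proof of Theorem 1: Competitive Ratio of `GSL`

Let $\omega=\sum_jw_j$, $P=\sum_jw_jp_j$ and $W(y)=\sum_jw_j\mathbf 1_{\{x_j>y\}}$. Writing $\|\cdot\|$ for the norm of $L^2(0,\infty)$, put

$$Q=\|W\|^2=\sum_{j,k}w_jw_k\min(x_j,x_k).$$

For $s,y>0$, define

$$s_j=\min\{s'\in\mathcal M_j:s'\ge x_j\},\qquad d_k(s)=w_k\min(x_k,s)\,\mathbf 1_{\{x_k>s/b\}},\qquad Z_k(y)=\sum_{s\in\mathcal M_k,\ s<y}d_k(s).$$

None of these quantities depends on $\sigma$. We first bound the completion times for fixed offsets, then take expectations, and finally bound the optimum.

**Lemma 1.** *For every $\sigma>0$ and every job $j$, the schedule of `GSL` satisfies*

$$C_j\le p_j+\frac1m\sum_{k=1}^nZ_k(s_j)+b\sigma\omega .$$

*If $\sigma\le\min_kx_k$, the last term can be omitted.*

*Proof.* Levels never decrease and no jobs arrive. A running job therefore stays selected until it completes or its own level is raised. Hence all processing of job $k$ at level $s$ belongs to a single run and takes at most $\min(p_k,w_ks)$ time. If $s$ is not the initial level of $k$, then a run of $k$ was censored at $w_ks/b$. In that case $x_k>s/b$, and the time at level $s$ is at most $d_k(s)$.

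Let $\ell_j^0\in[\sigma,b\sigma)$ be the initial level of $j$. The level of $j$ never exceeds $f_j=\max(s_j,\ell_j^0)$. Let $S=C_j-p_j$ be the start of the last run of $j$. If $S=0$, there is nothing to prove.

Otherwise, $j$ is waiting at all times sufficiently shortly before $S$, since step 2 never kills and restarts a job at the same moment. At any such time, there are $m$ unfinished jobs with levels below $f_j$. These jobs were also unfinished, with levels below $f_j$, at all earlier times. Thus, throughout $[0,S)$, all $m$ machines process jobs at levels below $f_j$.

Processing at initial levels takes at most $b\sigma\omega$ time in total. A non-initial level is at least $b\sigma>\ell_j^0$, so if it is below $f_j$, then it is below $s_j$. This gives $mS\le\sum_kZ_k(s_j)+b\sigma\omega$.

If $\sigma\le\min_kx_k$, then $f_j=s_j$, and the initial level $s$ of any job $k$ also satisfies $x_k\ge\sigma>s/b$. The bound $d_k(s)$ then applies to all levels, so that $mS\le\sum_kZ_k(s_j)$. ∎

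**Lemma 2.** *For every job $j$, we have $\mathbb E[Z_j(s_j)]=p_j/L$. Moreover,*

$$\sum_{j,k}w_j\,\mathbb E[Z_k(s_j)]\le\frac{\rho(r)}2\,Q-\frac P2 .$$

*Proof.* As the offsets are uniform, every measurable $f\ge0$ satisfies

$$\mathbb E\sum_{s\in\mathcal M_k}f(s)=\frac1L\int_0^\infty f(s)\,\frac{ds}s. \tag{3}$$

For fixed $s$, the largest point of $\mathcal M_j$ not exceeding $s$ has density $1/(Ly)$ on $(s/b,s]$. We have $s_j>s$ exactly if this point is below $x_j$. Hence

$$a_j(s):=\mathbb P(s_j>s)=\frac1L\int_{1/b}^1\mathbf 1_{\{x_j>us\}}\,\frac{du}u .$$

Put $I_{jk}=\frac1L\int_0^\infty a_j(s)\,d_k(s)\,\frac{ds}s$. For $k\ne j$, the grid $\mathcal M_k$ is independent of $s_j$, so (3) gives $\mathbb E[Z_k(s_j)]=I_{jk}$.

For $k=j$, the points of $\mathcal M_j$ below $s_j$ are those below $x_j$, so (3) gives

$$\mathbb E[Z_j(s_j)]=\frac1L\int_0^{x_j}d_j(s)\,\frac{ds}s=\frac{p_j}L .$$

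The function $a_j$ equals 1 on $(0,x_j]$, equals $1-\ln(s/x_j)/L$ on $[x_j,bx_j]$, and vanishes beyond. Thus $I_{jj}=p_j/L+p_j/2$. Summing over all pairs yields

$$\sum_{j,k}w_j\,\mathbb E[Z_k(s_j)]=\int_0^\infty A(s)B(s)\,ds-\frac P2, \tag{4}$$

where $A(s)=\sum_jw_ja_j(s)$ and $B(s)=\frac1{Ls}\sum_kd_k(s)$.

Using the identity

$$\min(x,s)\,\mathbf 1_{\{x>s/b\}}=\frac sb\,\mathbf 1_{\{x>s/b\}}+s\int_{1/b}^1\mathbf 1_{\{x>us\}}\,du,$$

we can write both functions as mixtures of dilations of $W$:

$$A(s)=\frac1L\int_{1/b}^1W(us)\,\frac{du}u,\qquad B(s)=\frac1L\Big(\frac{W(s/b)}b+\int_{1/b}^1W(us)\,du\Big). \tag{5}$$

The function $s\mapsto W(us)$ has norm $u^{-1/2}\|W\|$. Minkowski's integral inequality therefore gives

$$\|A\|\le\frac{\|W\|}L\int_{1/b}^1u^{-3/2}\,du=\frac{2(r-1)}L\,\|W\|,$$

$$\|B\|\le\frac{\|W\|}L\Big(\frac1r+\int_{1/b}^1u^{-1/2}\,du\Big)=\frac{2r-1}{rL}\,\|W\|.$$

By the Cauchy–Schwarz inequality and $L=2\ln r$, the integral in (4) is at most $\|A\|\,\|B\|\le\rho(r)Q/2$. ∎

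The next lemma is the bound of [4]. We include its short proof for completeness.

**Lemma 3.** $\mathrm{OPT}\ge\frac Q{2m}+\frac P2$.

*Proof.* Consider a non-preemptive schedule. Let $W_i$ and $P_i$ be the parts of $W$ and $P$ that belong to the jobs on machine $i$. Each job $j$ contributes $w_jp_j$ to the cost. Two distinct jobs $j,k$ on the same machine contribute at least $\min(w_jp_k,w_kp_j)=w_jw_k\min(x_j,x_k)$ in addition. The cost on machine $i$ is thus at least $\frac12\|W_i\|^2+\frac12P_i$. Finally, $\sum_iW_i=W$ implies $\sum_i\|W_i\|^2\ge\|W\|^2/m$. ∎

*Proof of Theorem 1.* Define

$$Y=P+\frac1m\sum_{j,k}w_jZ_k(s_j).$$

Lemmas 2 and 3, together with $\rho(r)\ge\rho^*>2$, give

$$\mathbb E[Y]\le P+\frac{\rho(r)\,Q}{2m}\le\rho(r)\Big(\frac P2+\frac Q{2m}\Big)\le\rho(r)\cdot\mathrm{OPT}. \tag{6}$$

If $\sigma\le\min_jx_j$, then $\mathrm{ALG}\le Y$ by Lemma 1. ∎

## B Proofs of Proposition 1 and Theorem 2: The Lower Bound

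*Proof of Proposition 1.* By (2),

$$-\,\mathbb P(p>a)\,\nu_{a,\tau}=N\,\mathbb E\big[\min(p,\tau)\mathbf 1_{\{p>a\}}\big]+\frac\mu N\,\mathbb P(a<p\le\tau). \tag{7}$$

In this proof, let $r=\sqrt{\tau/a}>1$. Then

$$\mathbb E\big[\min(p,\tau)\mathbf 1_{\{p>a\}}\big]=\sqrt a+\int_a^\tau y^{-1/2}\,dy=\sqrt a\,(2r-1),\qquad\mathbb P(a<p\le\tau)\ge\frac{1-1/r}{\sqrt a}.$$

The second relation is an equality unless $\tau=K^2$. By the inequality of arithmetic and geometric means, (7) is at least

$$2\sqrt{\mu\,(2r-1)(1-1/r)}=2\sqrt{\mu\,\rho(r)}\,\ln r\ge\sqrt{\mu\rho^*}\,\ln(\tau/a).\qquad\blacksquare$$

*Proof of Theorem 2.* Consider a $c$-competitive strategy on $m$ machines. We show that $c\ge\rho^*$. Fix $\varepsilon>0$, let $n$ be large, and put

$$K=\frac n{\ln^2n},\qquad D=\frac{m\ln n}{\ln(1+\varepsilon)} .$$

We take $n$ large enough that $K>1$ and $KD<n$. All weights are 1, and $p_1,\dots,p_n$ are drawn independently from $\mathcal P_K$. The strategy is given $\sigma=1$.

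By Fubini's theorem, we can fix the random bits so that $\mathbb E[\mathrm{ALG}]\le c\,\mathbb E[\mathrm{OPT}]$, where expectations now refer to the sizes only. In particular, all completion times are finite almost surely. We divide the argument into four parts.

**First part: Charging the jobs.** Let $N(t)=|\{k:C_k\ge t\}|$. This function is non-increasing, and $N(t)$ is determined by the completions strictly before $t$. For $\mu>0$, charge job $j$ the amount

$$G_j=\int_0^{C_j}N(t)\,\mathbf 1_{\{j\text{ runs at time }t\}}\,dt+\frac{(1+\varepsilon)\mu}{N(C_j)} .$$

At most $m$ jobs run at a time, and $\int_0^\infty N(t)\,dt=\mathrm{ALG}$. If $j$ has the $i$-th largest completion time, with ties broken arbitrarily, then $N(C_j)\ge i$. Hence

$$\sum_jG_j\le m\cdot\mathrm{ALG}+(1+\varepsilon)\mu H_n. \tag{8}$$

**Second part: Most jobs are regular.** Call a run from time $t$ to time $t'$ *steady* if $N(t)\le(1+\varepsilon)N(t')$. The runs on one machine follow one another, and $1\le N\le n$ during every run. Each machine therefore has at most $\ln n/\ln(1+\varepsilon)$ runs that are not steady. So every schedule has at most $D$ such runs.

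Let $p_{-j}$ denote the sizes of all jobs other than $j$. The *reference schedule* of $j$ is the schedule that the strategy produces when these sizes are kept and $p_j$ is replaced by $K^2$. Since $p_j=K^2$ has positive probability, its completion times are finite for almost every $p_{-j}$.

Call $j$ *regular* if all runs of $j$ in its reference schedule are steady. This event depends only on $p_{-j}$. If $p_j=K^2$, the reference schedule is the actual schedule. By independence,

$$\frac1K\sum_j\mathbb P(j\text{ is not regular})=\sum_j\mathbb P(j\text{ is not regular},\ p_j=K^2)\le D,$$

because the middle sum is at most the expected number of non-steady runs in the actual schedule. Consequently,

$$\sum_j\mathbb P(j\text{ is regular})\ge n-KD. \tag{9}$$

**Third part: The charge of a regular job.** Fix $p_{-j}$ such that $j$ is regular and its reference schedule is finite. In that schedule, $j$ has only finitely many runs longer than 1, and the last of them has length $K^2$.

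Put $\tau_0=1$. As long as $\tau_{i-1}<K^2$, let the *$i$-th record* be the first run of $j$ in the reference schedule that is longer than $\tau_{i-1}$, and let $\tau_i$ be its length. The records occur in chronological order, and

$$1=\tau_0<\tau_1<\dots<\tau_q=K^2$$

for some $q$. Let $N_i$ be the value of $N$ in the reference schedule at the end of the $i$-th record. By steadiness, $N_i\le N(t)\le(1+\varepsilon)N_i$ throughout this record. The numbers $q$, $\tau_i$ and $N_i$ do not depend on $p_j$.

Now draw $p_j$. By (N), the actual schedule agrees with the reference schedule until $j$ completes. In particular, the two functions $N$ agree on $[0,C_j]$.

All runs of $j$ before the $i$-th record have length at most $\tau_{i-1}$. So if $p_j>\tau_{i-1}$, the $i$-th record is also started in the actual schedule. There it lasts $\min(p_j,\tau_i)$, and it completes $j$ exactly if $p_j\le\tau_i$. Ignoring the charge for all other runs, we obtain

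$$G_j\ge\sum_{i=1}^q\mathbf 1_{\{p_j>\tau_{i-1}\}}\Big(N_i\min(p_j,\tau_i)+\frac\mu{N_i}\,\mathbf 1_{\{p_j\le\tau_i\}}\Big). \tag{10}$$

The expectation of the $i$-th term over $p_j$ is (7) with $a=\tau_{i-1}$, $\tau=\tau_i$ and $N=N_i$. Proposition 1 gives

$$\mathbb E[G_j\mid p_{-j}]\ge\sqrt{\mu\rho^*}\sum_{i=1}^q\ln\frac{\tau_i}{\tau_{i-1}}=2\sqrt{\mu\rho^*}\,\ln K. \tag{11}$$

**Fourth part: Comparison with the optimum.** All charges are non-negative, so (8), (9) and (11) imply

$$m\,\mathbb E[\mathrm{ALG}]\ge2(n-KD)\sqrt{\mu\rho^*}\,\ln K-(1+\varepsilon)\mu H_n .$$

We choose $\sqrt\mu=(n-KD)\sqrt{\rho^*}\ln K/((1+\varepsilon)H_n)$ and obtain

$$m\,\mathbb E[\mathrm{ALG}]\ge\frac{\rho^*}{1+\varepsilon}\cdot\frac{(n-KD)^2\ln^2K}{H_n}. \tag{12}$$

To bound the optimum, take the jobs in order of increasing size and put each on a least loaded machine. The start time of a job is then at most $1/m$ times the total size of its predecessors. Hence

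$$\mathrm{OPT}\le\sum_jp_j+\frac1m\sum_{j<k}\min(p_j,p_k).$$

We have $\mathbb E[p_j]=2K-1$ and, for $j\neq k$,

$$\mathbb E[\min(p_j,p_k)]=1+\int_1^{K^2}\frac{dy}y=1+2\ln K.$$

Therefore $m\,\mathbb E[\mathrm{OPT}]\le n^2\big(\ln K+\frac12+2mK/n\big)$. Together with (12), this yields

$$c\ge\frac{\rho^*}{1+\varepsilon}\cdot\Big(1-\frac{KD}n\Big)^2\cdot\frac{\ln K}{H_n}\cdot\frac{\ln K}{\ln K+\frac12+2mK/n}.$$

As $n\to\infty$ with $m$ and $\varepsilon$ fixed, the last three factors tend to 1. Since $\varepsilon>0$ was arbitrary, $c\ge\rho^*$. ∎

## C Variants: Proofs of Propositions 2 and 3 and Theorem 3

*Proof of Proposition 2.*

**One machine.** We define `GSL` for $\sigma=0$. A single job is simply run to completion. For $n\ge2$, there is a point of every other grid between any two consecutive points of one grid. Before the first completion, every raise of a level is therefore followed by a kill.

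Accordingly, we execute the pairs $(k,s)$ with $s\in\mathcal M_k$ in increasing order of $s$, each with limit $w_ks$. The pair $(k,s)$ starts at the finite time $\sum_l\sum_{s'\in\mathcal M_l,\,s'<s}w_ls'$. From the first completion on, we follow Algorithm 1. No level is initial, so the proof of Lemma 1 applies without the last term. By (6), the strategy is $\rho(r)$-competitive, and we take $r=r^*$.

**Several machines.** Let $r=r^*$ and $\Lambda\ge2b$. Draw the offsets once, and independently draw $U$ uniformly from $[0,1)$. For $i\in\mathbb Z$, put $h_i=\Lambda^{i+U}$.

Phase $i$ begins at time $\sum_{l<i}h_l\le2h_{i-1}$ and runs `GSL` from scratch with $\sigma=h_{i-1}/\omega$. If some job completes within time $h_i$, the phase *succeeds*, and this execution of `GSL` continues until all jobs are complete. Otherwise, the phase *fails*: all runs are killed after time $h_i$, and phase $i+1$ begins.

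By Lemma 1, the execution started in phase $i$, if continued to the end, has cost at most $Y+b\omega h_{i-1}$, with time measured from the start of the phase. If the phase fails, all completion times of this execution exceed $h_i$. In that case

$$\omega h_i\le Y+b\omega h_{i-1}\le Y+\tfrac12\omega h_i,$$

so that $\omega h_i\le2Y$. Hence all sufficiently late phases would succeed. Since all phases with $h_i<\min_jp_j$ fail, there is a first successful phase $i$. It satisfies

$$\mathrm{ALG}\le Y+(b+2)\,\omega h_{i-1}\qquad\text{and}\qquad\omega h_{i-1}\le2Y.$$

The variable $Y$ depends only on the instance and the offsets. Given the offsets, the largest number of the form $\omega h_l$ not exceeding $2Y$ equals $2Y\Lambda^{-V}$ with $V$ uniform on $[0,1)$. Its conditional expectation is at most $2Y/\ln\Lambda$. By (6),

$$\mathbb E[\mathrm{ALG}]\le\Big(1+\frac{2(b+2)}{\ln\Lambda}\Big)\rho^*\cdot\mathrm{OPT},$$

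and the claim follows for large $\Lambda$. ∎

*Proof of Proposition 3.* Apply Lemma 1, or its version for $\sigma=0$, to each machine separately. This gives

$$C_j\le p_j+Z_j(s_j)+\sum_{k\ne j}\mathbf 1_{\{j\text{ and }k\text{ share a machine}\}}\,Z_k(s_j).$$

Each indicator has mean $1/m$ and is independent of the offsets. By Lemma 2,

$$\mathbb E[\mathrm{ALG}]\le\Big(1+\frac1L\Big)P+\frac1m\Big(\frac{\rho(r)}2Q-\frac P2-\frac PL\Big)=\rho(r)\,\frac Q{2m}+\Big[1+\Big(1-\frac1m\Big)\Big(1+\frac1{\ln r}\Big)\Big]\frac P2 .$$

Lemma 3 now gives the stated ratio. For $r=r^*>3.71$ and $m\le50$, the bracket is at most $1+0.98\cdot1.763<2.728<\rho^*$. For $r=4$, it is at most $2+1/\ln4<2.722<\rho(4)=21/(16\ln^22)$. ∎

*Proof of Theorem 3.* The function $\rho_\gamma$ tends to infinity at both ends of $(1,\infty)$, so its minimum exists. Moreover, $\rho_\gamma(r)\ge2(\sqrt r-1/\sqrt r)^2/\ln^2r\ge2$.

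**Upper bound.** Run `GSL`, but raise the level of $j$ when its progress reaches $w_j\ell_j$. Redefine

$$d_k(s)=w_k\big(\min(x_k,s)-\gamma s/b\big)\mathbf 1_{\{x_k>s/b\}}\ge0,$$

and define $Z_k$ from it as before.

Job $k$ enters a non-initial level $s$ with progress $w_ks/b$. It either continues at once or is killed once, and it then runs without interruption until it leaves this level or completes. Its time at level $s$ is thus at most $d_k(s)$.

At its initial level $\ell$, its time is at most $d_k(\ell)+\gamma w_k\ell/b$. The excess is covered by the unused grid points below $\ell$, all of which are below $x_k$:

$$\sum_{s\in\mathcal M_k,\ s<\ell}d_k(s)=\frac{w_k\ell}b\cdot\frac{b-\gamma}{b-1}\ge\frac{\gamma w_k\ell}b .$$

So job $k$ runs for at most $Z_k(y)$ time at levels below $y$. As in Lemma 1, all machines work at levels below $s_j$ until the last run of $j$ starts, and this run lasts at most $p_j$. Hence $\mathrm{ALG}\le Y$.

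In the proof of Lemma 2, we still have $\mathbb E[Z_k(s_j)]=I_{jk}$ for $k\ne j$. We also have $\mathbb E[Z_j(s_j)]\le I_{jj}$, because $a_j=1$ on $(0,x_j]$. In (5), the function $A$ is unchanged, while the term $W(s/b)/b$ of $B$ is multiplied by $1-\gamma$. This gives $\|B\|\le\frac{2r-1-\gamma}{rL}\|W\|$. By Lemma 3,

$$\mathbb E[\mathrm{ALG}]\le P+\frac{\rho_\gamma(r)\,Q}{2m}\le\rho_\gamma(r)\cdot\mathrm{OPT}.$$

**Lower bound.** Property (N) now holds up to the first moment at which the progress of $j$ reaches $p_j$. The first two parts of the proof of Theorem 2 apply unchanged.

In the third part, let the $i$-th record be the first run of $j$ in the reference schedule whose progress exceeds $\tau_{i-1}$, and let $\tau_i$ be the progress it reaches. All earlier runs reached progress at most $\tau_{i-1}$, so this run starts with progress at most $\gamma\tau_{i-1}$. Thus (10) holds with $\min(p_j,\tau_i)-\gamma\tau_{i-1}$ in place of $\min(p_j,\tau_i)$. For $r=\sqrt{\tau/a}$, we have

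$$\mathbb E\big[(\min(p,\tau)-\gamma a)\mathbf 1_{\{p>a\}}\big]=\sqrt a\,(2r-1-\gamma).$$

The computation in the proof of Proposition 1 therefore gives (11) with $\rho^*_\gamma$ in place of $\rho^*$. The fourth part then yields $c\ge\rho^*_\gamma$. ∎
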